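# How Fast Can an Unreadable Target Become Readable? A Poisson Law for Accessibility in Noisy Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A target can be recoverable from a noisy representation and yet be exactly uncorrelated with every polynomial probe of degree below $r$. We determine how quickly its accessibility can rise after that order. We consider arbitrary binary encoders followed by a fixed noisy symmetric channel, and arbitrary bounded encoders followed by Gaussian noise. Let $\Lambda\to\infty$ be the total signal-to-noise ratio. For $r=o(\Lambda^{3/4})$, the largest fraction of the target's variance that a probe of degree $r+g$ can explain is $\mathbb P(\mathrm{Poisson}(r^2/\Lambda)\le g)+o(1)$, uniformly in $g$. Explicit parity codes attain this value. For all $\sqrt\Lambda\ll r\ll\Lambda$, the shortest possible delay between first reveal and useful readout is $(1+o(1))r^2/\Lambda$ degrees. When $r$ is a fixed fraction of the length, accessibility must remain exponentially small for linearly many further degrees. Parity codes of positive message rate match this delay, including its leading constant as the fraction tends to zero.

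## 1 Introduction

Suppose that no probe of degree below $r$ sees a latent factor at all. How much can a probe of degree $r$, or slightly more, see?

Anonymous (2026) separates *recoverability*, the signal in a full representation, from *accessibility*, the signal available to a restricted class of probes. For a noisy parity code with matrix $A\in\mathbb F_2^{m\times k}$, that paper shows that the latent parity $q$ first becomes accessible at degree

$$r_q(A)=\min\{|v|:A^\top v=q\}.$$

Solutions $v$ are called witnesses. The paper also shows that decodable codes can have $r_q(A)=\Theta(m)$, and that a single minimum-weight witness is then exponentially weak on the binary symmetric channel (BSC).

A probe, however, can combine exponentially many witnesses, and the encoder can be designed to help it. Those results therefore leave room for a perfect threshold: no signal at degree $r-1$, and nearly all of it at degree $r$.

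We show that a perfect threshold is possible exactly when $r=o(\sqrt m)$, and we find what replaces it at higher orders. Write $\mathrm{Int}_s(T)^2$ for the fraction of the variance of $T$ explained by the best probe of degree at most $s$. Write $\Lambda$ for the total signal-to-noise ratio, which is proportional to $m$ for a fixed noisy symmetric channel. For $r=o(\Lambda^{3/4})$, we prove

$$\sup_{\substack{\text{encoders and targets}\\ \mathrm{Int}_{r-1}(T)=0}}\mathrm{Int}_{r+g}(T)^2\;=\;e^{-r^2/\Lambda}\sum_{j=0}^{g}\frac{(r^2/\Lambda)^j}{j!}+o(1).$$

The supremum allows nonlinear and randomized encoders, arbitrary priors, and real-valued targets. The same formula holds for continuous representations of bounded norm in Gaussian noise, a setting that Anonymous (2026) studies experimentally. The results are as follows.

- A non-asymptotic Poisson upper bound holds for every encoder in either model and every reveal order (Theorem 1).
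- Explicit parity codes attain the whole limiting profile for $r=o(\Lambda^{3/4})$. For all $\sqrt\Lambda\ll r\ll\Lambda$, the optimal delay is $(1+o(1))r^2/\Lambda$ (Theorem 2).
- For $r=\alpha m$ with small fixed $\alpha$, one parity code achieves nearly the optimal delay for $\Omega(m)$ message bits at once, with exponentially small error (Theorem 3).

**Related work.** The quantity $1-\mathrm{Int}_s^2$ is the low-degree minimum mean squared error. Schramm & Wein (2022) and Sohn & Wein (2025) give general methods for bounding it, which use cumulants or dual certificates of the particular prior. Our first step, an orthogonal expansion in the noise, comes from their work. We then reduce to a one-variable problem that retains only $r$ and $\Lambda$, and show that this reduction is asymptotically lossless in the ranges above. We know of no earlier bound from these two parameters alone that shows a delay for recoverable targets.

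For binary targets and codewords, exact unreadability is the bounded indistinguishability of Bogdanov et al. (2016). Bogdanov et al. (2019) and Williamson (2021) bound leakage beyond the indistinguishability order. They treat permutation-invariant distributions and tests that read few coordinates. Our encoders have no symmetry, and our probes may read every coordinate.

The constructions use U-statistics (Hoeffding, 1948), concatenation (Forney, 1966), and averaging over parity checks as in statistical decoding (Al Jabri, 2001). Random witnesses are counted by pairwise independence, as in Anonymous (2026).

## 2 Representations, probes, and readout degree

An *encoder* is any joint law of a target $T$ and a clean representation $U$, with $\mathbb ET=0$ and $\mathbb ET^2=1$. We use two observation models.

**Binary model.** Here $U\in\{\pm1\}^m$, and each coordinate passes independently through a binary-input symmetric channel with densities $w(y\mid\pm1)$. Define the scores and their second moment by

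$$S_j=\frac{w(Y_j\mid+1)-w(Y_j\mid-1)}{w(Y_j\mid+1)+w(Y_j\mid-1)},\qquad \kappa=\mathbb ES_j^2.$$

We assume $0<\kappa<1$. For $\mathrm{BSC}(\rho)$, $\kappa=(1-2\rho)^2$. By symmetry, $U_jS_j$ is independent of $U_j$, and its mean is $\kappa$. Hence

$$X_j:=S_j/\kappa=U_j(1+\xi_j),\tag{1}$$

where the $\xi_j$ are i.i.d., independent of $(T,U)$, and have mean zero and variance $\sigma^2=(1-\kappa)/\kappa$. A *probe* is a multilinear polynomial in $X$. This is the interaction interface of Anonymous (2026). We set $\Lambda=m/\sigma^2$.

**Gaussian model.** Here $U$ lies in a Euclidean space of any finite dimension, $\|U\|^2\le\Lambda$ almost surely, and $Y=U+\mathcal N(0,I)$ with independent noise. A *probe* is any polynomial in $Y$.

In asymptotic statements the channel is fixed and $\Lambda\to\infty$.

**Definition 1 (Accessibility and readout degree).** Let

$$\mathrm{Int}_s(T)^2=\sup_{\deg F\le s}\frac{\mathbb E[TF]^2}{\mathbb EF^2}=1-\min_{\deg F\le s}\mathbb E(T-F)^2.$$

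The target has *reveal order at least $r$* if $\mathrm{Int}_{r-1}(T)=0$. Its *readout degree* is a random variable $D\in\{1,2,\dots,\infty\}$ with distribution function $\mathbb P(D\le s)=\mathrm{Int}_s(T)^2$.

A *parity code* has a uniform latent vector $Z\in\mathbb F_2^k$ and coordinates $U_j=\chi_{a_j}(Z)$, where $a_j$ is a row of $A$ and $\chi_a(z)=(-1)^{a\cdot z}$. By (1),

$$\prod_{j\in v}X_j=\chi_{A^\top v}(Z)\prod_{j\in v}(1+\xi_j).\tag{2}$$

Thus the reveal order of $\chi_q(Z)$ is $r_q(A)$.

**Proposition 1 (Readout degrees add).** *Let $(T_i,Y^{(i)})$, $i\le b$, be independent, with readout degrees $D_i$. The readout degree of $\prod_iT_i$ from the combined observation has the law of the independent sum $\sum_iD_i$.*

*Proof.* Let $\mathcal H_{i,d}$ be the orthogonal complement of the probes of degree below $d$ within the probes of degree at most $d$ on $Y^{(i)}$. The combined probes of degree at most $s$ form the sum of the spaces $\bigotimes_i\mathcal H_{i,d_i}$ with $\sum_i d_i\le s$. By independence, these spaces are orthogonal, and the projection of $\prod_iT_i$ onto each has squared norm $\prod_i\mathbb P(D_i=d_i)$. □

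## 3 A universal bound after first reveal

Write $P_\theta(g)=\mathbb P(\mathrm{Poisson}(\theta)\le g)$.

**Theorem 1 (Universal Poisson bound).** *In either model, suppose $T$ has reveal order at least $r\ge1$. Set*

$$\theta=\frac{r^2}{\Lambda+2r},\qquad L=\theta+\frac{3r}{2}+\frac{\Lambda}{4}.$$

*Then, for every integer $g\ge0$,*

$$\mathrm{Int}_{r+g}(T)^2\le\Big(1+\frac{2r}{\Lambda}\Big)\frac{P_\theta(g)}{1-P_L(g)}.$$

When $r,g=o(\Lambda)$, the right side is $(1+o(1))P_\theta(g)$.

The bound comes from noise in the direction of $U$, which rescales the representation by a factor $1+x$ with $x$ of order $\Lambda^{-1/2}$. Every homogeneous term that correlates with $T$ has degree at least $r$, so it is multiplied by $(1+x)^r$ or a higher power. A probe of degree $r+g$ has only a polynomial of degree $g$ with which to cancel this fluctuation. Section A makes this precise.

**Corollary 1 (Unavoidable delay).** *Under the assumptions of Theorem 1, if $0<\varepsilon\le1$ and $g\le(1-\varepsilon)\theta$, then*

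$$\mathrm{Int}_{r+g}(T)^2\le3(1+2r/\Lambda)\,e^{-\varepsilon^2\theta/2}.$$

*In the binary model, for any fixed $\alpha\in(0,1]$ and fixed $\varepsilon$, reveal order at least $\alpha m$ therefore forces $\mathrm{Int}_s(T)\le e^{-\Omega(m)}$ for all*

$$s\le\Big(\alpha+(1-\varepsilon)\frac{\sigma^2\alpha^2}{1+2\sigma^2\alpha}\Big)m.$$

Thus, at linear reveal order, the weakness of a single first witness extends to all combinations of witnesses, to all encoders, and to linearly many further degrees.

## 4 Parity codes attain the Poisson law

### 4.1 A six-row example

**Example 1 (One extra degree cancels the leading error).** Take $k=3$ and the target parity $q=(1,1,1)$. Use the six other nonzero vectors as rows, repeat each $\ell$ times, and average the copies of each row. Among the six rows there are three witnesses of weight two and four of weight three. Each family covers the rows evenly.

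Let $G_2$ and $G_3$ be the averages of the corresponding monomials, and let $\bar\xi$ be the average of all $6\ell$ noise variables. To first order in the noise,

$$G_2\approx T(1+2\bar\xi),\qquad G_3\approx T(1+3\bar\xi).$$

The error of $G_2$ has variance about $4\sigma^2/(6\ell)$, and $3G_2-2G_3$ cancels it.

Now take the product of the targets of $b$ independent copies, so that $r=2b$ and $m=6b\ell$. By Proposition 1, the excess readout degree is essentially a count of $b$ independent rare events. Its mean is about $4b\sigma^2/(6\ell)=r^2/\Lambda$, the value suggested by Theorem 1.

### 4.2 The extremal profile

We need a version of the example that carries $h\ge1$ bits. Let $Q=2^h$. The *$(h,\ell)$-gadget* has latent space $\mathbb F_2^2\times\mathbb F_2^h$. Its rows are the $3Q$ vectors $(a,x)$ with $a\ne0$, each repeated $\ell$ times. Example 1 is the case $h=1$ in another basis.

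**Proposition 2 (Gadget profile).** *For $y\ne0$, the readout degree of the target $\chi_{(0,y)}$ satisfies $D\ge2$ and*

$$\mathbb P(D>2)\le\beta+O(\ell^{-2}),\qquad \mathbb P(D>3)=O(\ell^{-2}),\qquad\mathbb P(D>22)=O(\ell^{-6}),$$

*where $\beta=4\sigma^2/(3Q\ell)$. The implied constants depend only on $h$ and $\sigma$.*

Let $M_\Lambda(r,g)$ be the supremum of $\mathrm{Int}_{r+g}(T)^2$ over all encoders with reveal order at least $r$.

**Theorem 2 (Poisson accessibility law).** *In either model, let $\nu=r^2/\Lambda$.*

*(i) If $1\le r=o(\Lambda^{3/4})$, then*

$$\sup_{g\ge0}\big|M_\Lambda(r,g)-P_\nu(g)\big|\to0.$$

*One explicit parity code attains this profile for all $g$ simultaneously. Its full latent vector is decodable with probability $1-o(1)$.*

*(ii) If $\sqrt\Lambda\ll r\ll\Lambda$, then $M_\Lambda(r,0)=e^{-(1+o(1))\nu}$. Moreover, for each fixed $\varepsilon>0$,*

$$M_\Lambda(r,g)\to\begin{cases}0,&g\le(1-\varepsilon)\nu,\\1,&g\ge(1+\varepsilon)\nu,\end{cases}$$

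*and parity codes achieve the second limit.*

Together with Corollary 1, this shows that $M_\Lambda(r,0)\to1$ if and only if $r=o(\sqrt\Lambda)$. In the range of part (i), nonlinear encoders and nonuniform priors give no asymptotic advantage over parity codes.

## 5 Linear reveal order at positive rate

When $r=\Theta(m)$, each gadget has bounded length and can fail with constant probability. We correct these failures with an outer code. Its decoder must itself be a polynomial, and must add far fewer than $r^2/\Lambda$ degrees.

**Theorem 3 (Optimal delay at linear order).** *In the binary model, fix $\varepsilon\in(0,1)$. There is $\alpha_0>0$ such that the following hold for every fixed $\alpha\in(0,\alpha_0)$ as $m\to\infty$.*

*(i) Some parity code of length $m$ has $\Omega(m)$ latent coordinates, called message bits, such that each has reveal order at least $\alpha m$ and*

$$\mathrm{Int}_s\ge1-e^{-\Omega(m)}\qquad\text{at }s=\big(\alpha+(1+\varepsilon)\sigma^2\alpha^2\big)m.$$

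*The message is decodable with block error $e^{-\Omega(m)}$.*

*(ii) Every encoder with reveal order at least $\alpha m$ has*

$$\mathrm{Int}_s\le e^{-\Omega(m)}\qquad\text{at }s=\big(\alpha+(1-\varepsilon)\sigma^2\alpha^2\big)m.$$

The other latent coordinates in part (i) are random masks. We do not claim that they are decodable.

## 6 Conclusion

Exact unreadability has a cost that persists after first reveal. For $\sqrt\Lambda\ll r\ll\Lambda$, the cost is $(1+o(1))r^2/\Lambda$ degrees, and for $r=o(\Lambda^{3/4})$ the best possible accessibility profile is a Poisson distribution function. Parity codes are asymptotically extremal in both the binary and the Gaussian model.

Two limits of these results should be noted. At $r=\alpha m$, we determine the optimal delay only to leading order as $\alpha\to0$. Also, the law concerns explained variance, and it does not bound the accuracy of a thresholded probe. For example, repeat each of $m^{2/3}$ latent bits $m^{1/3}$ times and let $T$ be their parity. The sign of the product of the block averages equals $T$ with high probability, although Corollary 1 makes accessibility at that degree vanish.

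## A Proofs for the universal bound

**Lemma 1 (Reduction to one variable).** *Suppose $T$ has reveal order at least $r$, and let $F$ be a probe of degree at most $r+g$. There is a real polynomial*

$$\phi(x)=\sum_j\phi_jx^j=(1+x)^rp(x),\qquad\deg p\le g,$$

*such that $\phi(0)=\mathbb E[TF]$ and $\sum_jj!\,\Lambda^{-j}\phi_j^2\le\mathbb EF^2$.*

*Proof.* In the binary model, let $G$ be the multilinear polynomial defining $F$. In the Gaussian model, let $G(u)=\mathbb EF(u+\mathcal N(0,I))$. In both cases $\mathbb E[F\mid T,U]=G(U)$, and $F\mapsto G$ is a degree-preserving bijection of the allowed polynomials. Therefore $T$ is uncorrelated with every allowed polynomial in $U$ of degree below $r$.

Let $G^{[d]}$ be the homogeneous part of $G$ of degree $d$, and define

$$\phi(x)=\mathbb E\big[T\,G((1+x)U)\big]=\sum_{d=r}^{r+g}(1+x)^d\,\mathbb E[T\,G^{[d]}(U)].$$

This gives the factorization and the value at zero. It remains to prove the norm bound.

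In the binary model, expand (1) to write $F=\sum_{v\subseteq[m]}c_v(U)\prod_{i\in v}\xi_i$. Orthogonality gives

$$\mathbb EF^2=\sum_v\sigma^{2|v|}\,\mathbb Ec_v(U)^2.$$

Setting every $\xi_i$ equal to $x$ shows that $\phi_j=\mathbb E[T\sum_{|v|=j}c_v(U)]$. By Cauchy–Schwarz,

$$\phi_j^2\le\binom mj\sum_{|v|=j}\mathbb Ec_v(U)^2.$$

Since $j!\,\Lambda^{-j}\binom mj\le\sigma^{2j}$, summing over $j$ proves the bound.

In the Gaussian model, the Hermite expansion in the noise gives

$$\mathbb EF^2=\sum_j\frac{\mathbb E\|\nabla^jG(U)\|^2}{j!},$$

where the tensor norm is Euclidean. Taylor's formula gives $\phi_j=\mathbb E[T\langle\nabla^jG(U),U^{\otimes j}\rangle]/j!$. Hence $\phi_j^2\le\Lambda^j\,\mathbb E\|\nabla^jG(U)\|^2/(j!)^2$, and we sum again. □

*Proof of Theorem 1.* Take $\phi$ and $p$ from Lemma 1. The norm there is that of Bargmann (1961). Integration in polar coordinates gives

$$\mathbb EF^2\ge\frac\Lambda\pi\int_{\mathbb C}|p(x)|^2\,|1+x|^{2r}e^{-\Lambda|x|^2}\,dx,$$

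where $dx$ is area measure.

For real $a\ge-1/2$ we have $\log(1+a)\ge a-a^2$. Since $|1+x|\ge1+\operatorname{Re}x$, on the half-plane $\operatorname{Re}x\ge-1/2$ we obtain

$$|1+x|^{2r}e^{-\Lambda|x|^2}\ge e^{2r\operatorname{Re}x-\Lambda'|x|^2}=e^{\theta}e^{-\Lambda'|x-x_0|^2},$$

where $\Lambda'=\Lambda+2r$ and $x_0=r/\Lambda'$.

Restrict the integral to the disc $|x-x_0|\le x_0+1/2$, which lies in this half-plane. Note that $\Lambda'(x_0+1/2)^2=L$. The powers of $x-x_0$ are orthogonal on the disc under any radial weight, and

$$\frac{\Lambda'}{\pi}\int_{\rm disc}|x-x_0|^{2j}e^{-\Lambda'|x-x_0|^2}dx=\Lambda'^{-j}\int_0^Lt^je^{-t}dt=j!\,\Lambda'^{-j}\big(1-P_L(j)\big).$$

Writing $p(x)=\sum_{j\le g}p_j(x-x_0)^j$, we conclude that

$$\mathbb EF^2\ge\frac{\Lambda}{\Lambda'}\,e^\theta\big(1-P_L(g)\big)\sum_{j\le g}j!\,\Lambda'^{-j}p_j^2.$$

On the other hand, $\Lambda'x_0^2=\theta$, so Cauchy–Schwarz gives

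$$\mathbb E[TF]^2=p(0)^2\le\Big(\sum_{j\le g}j!\,\Lambda'^{-j}p_j^2\Big)\sum_{j\le g}\frac{\theta^j}{j!}.$$

Combining the last two inequalities proves the theorem. □

*Proof of Corollary 1.* The Poisson Chernoff bound is $P_\theta((1-\varepsilon)\theta)\le e^{-\varepsilon^2\theta/2}$. Since $\theta\le r/2$, we have $L\ge4\theta\ge4g$ and $L\ge3/2$. The same Chernoff bound then gives $P_L(g)\le e^{-9L/32}<2/3$. This proves the first claim. For the second, take $r=\lceil\alpha m\rceil$ and $\Lambda=m/\sigma^2$. □

## B Gadgets and the Poisson law

Sections B and C use multilinear probes under the noise model (1). This also supplies the Gaussian constructions. Take $m=\lfloor\Lambda\rfloor$, $U\in\{\pm1\}^m$, and $X=Y$, so that (1) holds with $\sigma=1$. Allowing non-multilinear probes can only increase accessibility. It does not change the reveal order, because every polynomial on $\{\pm1\}^m$ equals a multilinear one of no larger degree. Rounding $\Lambda$ changes $\nu$ by a factor $1+O(1/m)$, which the error terms below absorb.

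Let $E_j(\xi_1,\dots,\xi_n)$ be the average of all products of $j$ distinct variables. Expanding the products gives

$$E_d(1+\xi_1,\dots,1+\xi_n)=\sum_{j\le d}\binom djE_j(\xi).\tag{3}$$

If the variables are independent and centered, with variances at most $\delta$, then the $E_j(\xi)$ are orthogonal and

$$\mathbb EE_j(\xi)^2\le\delta^j\Big/\binom nj.\tag{4}$$

*Proof of Proposition 2.* The vector $(0,y)$ is neither zero nor a row, so $D\ge2$. We may assume $\ell\ge22$.

*From polynomials to probes.* Let $G$ be a fixed polynomial of degree at most $22$, with one variable $x_i$ for each of the $3Q$ distinct rows. Form a probe $\widehat G$ by replacing each power $x_i^d$ with $E_d$ of the $\ell$ observations of row $i$. This probe is multilinear and has the same degree as $G$.

For a clean vector $u$ of row values, expand

$$G\big((u_i(1+\eta_i))_i\big)=\sum_{\mathbf j}c_{\mathbf j}(u)\prod_i\eta_i^{j_i}.$$

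By (3), $\widehat G$ is obtained by replacing each $\eta_i^{j_i}$ with $E_{j_i}$ of the noise on row $i$. Suppose the expansion equals $T+O(\|\eta\|^J)$ for every latent state. Then (4) gives

$$\mathbb P(D>\deg G)\le\mathbb E(\widehat G-T)^2=O(\ell^{-J}).\tag{5}$$

*Degree two.* The pairs $\{(a,x),(a,x+y)\}$ are witnesses and partition the rows. Let $G_2$ be the average of their $3Q/2$ monomials. Different pairs have independent noise, so

$$\mathbb E(\widehat G_2-T)^2=\frac{2}{3Q}\Big[\Big(1+\frac{\sigma^2}{\ell}\Big)^2-1\Big]=\beta+O(\ell^{-2}).$$

*Degree three.* Let $a_1,a_2,a_3$ be the nonzero elements of $\mathbb F_2^2$. The $Q^2$ triples $\{(a_i,x_i)\}_{i\le3}$ with $x_1+x_2+x_3=y$ are witnesses, and each row lies in $Q$ of them. Let $G_3$ be the average of their monomials. For $d=2,3$, the expansion of $G_d$ is

$$T\Big(1+\frac{d}{3Q}\sum_i\eta_i\Big)+O(\|\eta\|^2).$$

Thus (5) applies to $3G_2-2G_3$ with $J=2$.

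*Degree twenty-two.* By Hermite interpolation, there is a polynomial $H$ of degree at most $11$ with $H(\pm1)=\pm1$ whose first five derivatives vanish at $\pm1$. Then (5) applies to $H(G_2)$ with $J=6$. □

**The explicit code.** Given $r=o(m)$, let $b=\lfloor r/2\rfloor$ and $\ell=\lfloor m/(3r)\rfloor$. Take $b$ independent $(1,\ell)$-gadgets. If $r$ is odd, add one further latent bit repeated $\ell$ times. Pad with zero rows to length $m$, and ignore the padding in all probes. Let $T$ be the product of the gadget targets and the extra bit, if present. Its reveal order is exactly $r$, and

$$b\beta\le\nu\,(1+O(1/\ell)).\tag{6}$$

**Lemma 2 (Poisson domination).** *If $r\le m^{5/6}$, the readout degree of this code can be coupled so that*

$$D-r\le K+\Delta\quad\text{with probability }1-o(1),$$

*where $K\sim\mathrm{Poisson}(\nu)$ and $\Delta$ is a nonnegative integer variable with $\mathbb E\Delta=O(\nu r/m)$.*

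*Proof.* Apply Proposition 1. The extra bit has readout degree one with probability $1-O(1/\ell)$. All gadget degrees $D_i$ are at most $22$ except with probability $O(b\ell^{-6})=o(1)$. On these events,

$$D-r\le\sum_i\mathbf 1\{D_i>2\}+19\sum_i\mathbf 1\{D_i>3\}.$$

A Bernoulli variable of mean $p$ is stochastically dominated by a Poisson variable of mean $-\log(1-p)$. By Proposition 2 and (6), the first sum is therefore dominated by $K$ plus a Poisson variable of mean $O(\nu/\ell)$. The second sum has mean $O(b/\ell^2)=O(\nu/\ell)$. Finally, $1/\ell=O(r/m)$. □

**Lemma 3 (Small shifts).** *If $K\sim\mathrm{Poisson}(\nu)$ and $\Delta\ge0$ is integer-valued with $\mathbb E\Delta=o(\sqrt\nu)$, then $\mathbb P(K+\Delta\le g)\ge P_\nu(g)-o(1)$ uniformly in $g$. Independence is not required.*

*Proof.* Fix $\eta>0$ and let $t=\lfloor\eta\sqrt\nu\rfloor$. Markov's inequality gives $\mathbb P(\Delta>t)\le\mathbb E\Delta/(t+1)=o(1)$. Every atom of $K$ has mass at most $\nu^{-1/2}$, so $\mathbb P(g-t<K\le g)\le\eta$. Let $\eta\to0$. □

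*Proof of Theorem 2.* (i) The assumption $r=o(\Lambda^{3/4})$ says that $\nu r/\Lambda=o(\sqrt\nu)$. Lemmas 2 and 3 give the lower bound. The distinct nonzero rows span the latent space, and each is repeated $\ell=\Omega(m^{1/4})$ times. The noise in (1) is bounded or Gaussian, so the signs of the row averages determine $Z$ except with probability $O(m)e^{-\Omega(\ell)}$.

For the upper bound, $\nu-\theta=2\theta r/\Lambda=o(\sqrt\theta)$. Apply Lemma 3 to independent Poisson variables of means $\theta$ and $\nu-\theta$. It gives $P_\theta(g)\le P_\nu(g)+o(1)$ uniformly in $g$. If $g\le\Lambda/8$, then $P_L(g)=o(1)$, and Theorem 1 gives the claim. If $g>\Lambda/8$, then $P_\nu(g)=1-o(1)$, and the claim follows from $M_\Lambda\le1$.

(ii) Here $\theta\sim\nu\to\infty$. Theorem 1 gives $M_\Lambda(r,0)\le(1+o(1))e^{-\theta}$. By Propositions 1 and 2 and (6), the explicit code has

$$\mathbb P(D=r)\ge(1-o(1))\big(1-\beta-O(\ell^{-2})\big)^b\ge e^{-(1+o(1))\nu}.$$

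Corollary 1 gives the limit zero. The limit one follows from Lemma 2 when $r\le m^{5/6}$, since $K/\nu\to1$ and $\Delta/\nu\to0$ in probability. For $r\ge m^{5/6}$ it follows from Proposition 3 below, whose error is at most $\exp(-m^{1/24})$. □

## C Concatenated codes with low-degree readout

**Proposition 3 (Concatenated construction).** *Fix $\sigma>0$ and $\varepsilon\in(0,1/10]$. There is $\alpha_0>0$ with the following property. Suppose $m^{5/6}\le r\le\alpha_0m$, and put $\alpha=r/m$. Then some parity code of length $m$ has at least $\alpha^4m$ latent coordinates, each with reveal order at least $r$ and*

$$\mathrm{Int}_s^2\ge1-\exp(-\alpha^{23/4}m)\qquad\text{at }s=r+(1+5\varepsilon)\frac{\sigma^2r^2}{m}.$$

*Proof.* Fix $Q=2^h$ with $Q-1\ge4/\varepsilon$, and set

$$\ell=\Big\lfloor\frac{2(1-2\varepsilon)m}{3Qr}\Big\rfloor,\qquad b=\ell^3,\qquad w=\Big\lceil\frac r{2b}\Big\rceil,\qquad n=\Big\lceil\frac w{1-\varepsilon}\Big\rceil,$$

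$$t=\lceil n\ell^{-3/2}\rceil,\qquad u=\lceil n\ell^{-7/4}\rceil,\qquad k_0=\Big\lceil\log_2\Big[\binom nw(Q-1)^w\Big]\Big\rceil+t.$$

Implied constants depend only on $\sigma$ and $\varepsilon$. Choosing $\alpha_0$ small makes $\ell$ as large as needed. Since $\ell\le m/(3r)$ and $r\ge m^{5/6}$, we have $r\ge2\ell^5$. Hence $n\ge w\ge\ell^2$.

*The code.* Let the message be $z\in\mathbb F_2^{k_0}$, and draw independent uniform matrices $B_1,\dots,B_n\in\mathbb F_2^{h\times k_0}$. Block $i$ consists of $b$ copies of the $(h,\ell)$-gadget. The $\mathbb F_2^2$ parts of their latent vectors are fresh uniform masks, as are the first $b-1$ of their $\mathbb F_2^h$ parts. The last $\mathbb F_2^h$ part is chosen so that all $b$ of them sum to $B_iz$.

This is a parity code in the message and masks. Its length is

$$3Qnb\ell=\frac{3Qr\ell}{2(1-\varepsilon)}\big(1+O(\ell^{-2})\big)\le m,$$

and we pad it with zero rows.

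*Reveal order.* Fix a message coordinate $T=\chi_q(z)$. An *outer witness* is a vector $v\in(\mathbb F_2^h)^n$ with $\sum_iB_i^\top v_i=q$. Its weight is the number of nonzero $v_i$.

A witness in the full code must cancel all masks. Its rows in every gadget of block $i$ must therefore sum to the same vector $(0,v_i)$, and these $v_i$ form an outer witness. Each nonzero $v_i$ costs at least $2b$ rows. So the reveal order is at least $2bw\ge r$ unless some outer witness has weight below $w$.

The expected number of outer witnesses of weight $d\ge1$ is

$$N_d=\binom nd(Q-1)^d2^{-k_0}.$$

Put $d_1=w+3t+u$, which is at most $(1-\varepsilon/2)n$ for large $\ell$. For $d<d_1$,

$$N_{d+1}/N_d=(Q-1)\frac{n-d}{d+1}\ge2.$$

Since $2^{-t-1}\le N_w\le2^{-t}$, it follows that

$$\sum_{1\le d<w}N_d\le2^{-t},\qquad N_d\ge2^{2t-1}\quad\text{for }d_1-u\le d\le d_1.\tag{7}$$

*Reading one block.* Consider $b$ independent gadgets and the product of their targets $\chi_{(0,y)}$, where $y\ne0$. By Proposition 2, all $D_i\le22$ except with probability $O(\ell^{-3})$. The sum $\sum_i\min(D_i-2,20)$ has mean at most $b\beta(1+O(1/\ell))$ and variance $O(b/\ell)$. Since $b\beta=\Theta(\ell^2)$, Chebyshev's inequality and Proposition 1 give

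$$\mathrm{Int}_{s_1}^2\ge1-O(\ell^{-2}),\qquad s_1=2b+(1+\varepsilon)b\beta.$$

By (2), monomials with different syndromes $A^\top v$ are orthogonal. The optimal probe therefore uses only witnesses, and equals the target times a function $\omega$ of the noise alone. Because the probe is an orthogonal projection, $\mathbb E\omega=\mathbb E\omega^2=\mathrm{Int}_{s_1}^2$.

This factorization holds for every latent state, so it remains valid inside our code. Dividing by $\mathbb E\omega$ gives probes of degree at most $s_1$,

$$F_{i,y}=\chi_y(B_iz)(1+\zeta_{i,y}),\qquad\mathbb E\zeta_{i,y}=0,\qquad\mathbb E\zeta_{i,y}^2\le\delta=O(\ell^{-2}),$$

where $\zeta_{i,y}$ depends only on the noise in block $i$.

*Averaging outer witnesses.* For $d_1-u\le d\le d_1$, define

$$F^{(d)}=\frac1{N_d}\sum_{\substack{v\text{ outer witness}\\ \text{of weight }d}}\ \prod_{i:v_i\ne0}F_{i,v_i}=T\omega_d.$$

Here $\omega_d$ depends only on the noise and on $B=(B_i)$. Let $\bar\zeta_i$ be the average of $\zeta_{i,y}$ over $y\ne0$. These averages are independent and centered, with variance at most $\delta$. For fixed noise, the mean of $\omega_d$ over $B$ is

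$$\bar\omega_d=E_d(1+\bar\zeta_1,\dots,1+\bar\zeta_n).$$

Two distinct nonzero binary vectors are linearly independent, so the events that they are outer witnesses are independent. Averaging over both $B$ and the noise, (7) gives

$$\mathbb E(\omega_d-\bar\omega_d)^2\le\frac{(1+\delta)^n}{N_d}\le e^{\delta n}2^{1-2t}.\tag{8}$$

*Cancelling the remaining noise.* Consider

$$\psi(x)=\sum_{i=0}^{u}\binom{d_1}{i}(-x)^i(1+x)^{d_1-i}=\sum_j\psi_jx^j.$$

The complete sum over $0\le i\le d_1$ equals one. Hence $\psi_0=1$ and $\psi_j=0$ for $1\le j\le u$. Also,

$$|\psi_j|\le\sum_i\binom{d_1}{i}\binom{d_1-i}{j-i}=2^j\binom{d_1}j\le2^j\binom nj.$$

Substituting $-x=1-(1+x)$ gives a second expansion,

$$\psi(x)=\sum_{d=d_1-u}^{d_1}c_d(1+x)^d,\qquad\sum_d|c_d|\le\sum_{i\le u}2^i\binom ni\le\Big(\frac{2en}{u}\Big)^u.$$

Our probe is $F=\sum_dc_dF^{(d)}$. By (3), $\sum_dc_d\bar\omega_d=\sum_j\psi_jE_j(\bar\zeta)$. By (4),

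$$\mathbb E\Big(\sum_dc_d\bar\omega_d-1\Big)^2\le\sum_{j>u}\binom nj(4\delta)^j\le2^{-u}(1+8\delta)^n.$$

Combining this with (8) and the triangle inequality in $L_2$, we obtain

$$\mathbb E_B\,\mathbb E(F-T)^2\le2^{1-u}e^{8\delta n}+2^{2-2t}e^{\delta n}\Big(\frac{2en}u\Big)^{2u}\le2^{-u/2}.$$

The last step holds for large $\ell$, because $\delta n/u=O(\ell^{-1/4})$, $u\log(2en/u)/t=O(\ell^{-1/4}\log\ell)$, and $t\ge u\ge\ell^{1/4}$.

*One code for all coordinates.* By (7) and Markov's inequality, a given message coordinate has reveal order below $r$, or mean squared error above $2^{-u/4}$, with probability at most $2^{-t}+2^{-u/4}$. We have $k_0=O(n)$ and $u\ge n^{1/8}$. A union bound therefore leaves a choice of $B$ that works for all $k_0$ coordinates. Since $\ell\le1/(3\alpha)$,

$$k_0\ge w\ge\alpha^4m,\qquad u\ge\tfrac12r\ell^{-19/4}\ge8\alpha^{23/4}m.$$

These give the stated number of coordinates and the stated error.

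*Degree.* We have $2bd_1=r(1+O(\ell^{-3/2}))$, so

$$\deg F\le s_1d_1=r\Big(1+(1+\varepsilon)\frac\beta2+O(\ell^{-3/2})\Big),\qquad\frac\beta2=\frac{\sigma^2r}{(1-2\varepsilon)m}\big(1+O(1/\ell)\big).$$

Here $\beta=\Theta(1/\ell)$ and $(1+\varepsilon)/(1-2\varepsilon)\le1+4\varepsilon$. For large $\ell$, the degree is thus at most $r+(1+5\varepsilon)\sigma^2r^2/m$. □

*Proof of Theorem 3.* For (i), apply Proposition 3 with $r=\lceil\alpha m\rceil$ and with $\varepsilon/10$ in place of $\varepsilon$. Since $\mathbb P(\operatorname{sign}F\ne T)\le\mathbb E(F-T)^2$, a union bound over the message bits gives the block error. For (ii), choose $\alpha_0$ so that $(1-\varepsilon/2)/(1+2\sigma^2\alpha_0)\ge1-\varepsilon$, and apply Corollary 1 with $\varepsilon/2$. □
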